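\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\bl}{\boldsymbol{\ell}}

\begin{document}

\title{\textbf{Uniform $\varepsilon$-Stability of Distributed HMM Filtering:}\\
\textbf{A Short Proof via Positivity \& a First Moment}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a stability theorem of Kalogerias and Petropulu for distributed filtering of a finite Markov chain in conditionally Gaussian noise. In their scheme, sensors average their log-likelihoods by a fixed number of steps of the Alternating Direction Method of Multipliers (ADMM). The theorem specifies how many steps suffice for every local posterior to stay within $\varepsilon$ of the centralized one, over a horizon $T$ and with high probability. We give a short, self-contained proof of the full statement, with an explicit constant. Because the filtering recursion preserves order, the posterior error is at most twice the accumulated consensus error, and one application of Markov's inequality then gives the theorem. No concentration inequality is needed, and neither is any estimate of the normalizing constant of the filter. If a standard Gaussian tail bound is added, the sufficient number of steps drops from loglinear to logarithmic in both the horizon and the number of measurements.
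\end{abstract}

\noindent\textbf{Keywords.} Hidden Markov Models, Distributed Filtering, Average Consensus, ADMM, Positive Operators, Filter Robustness.

\section{Introduction}

When a network of sensors tracks a hidden process without a fusion center, no single sensor knows the likelihood of all the measurements. If the measurements are conditionally independent, however, the joint log-likelihood is a sum of local terms, which the sensors can approximate by average consensus. One then needs to know how much communication keeps the resulting filters close to the centralized one.

This question has been studied in several settings. For particle filters, likelihood consensus is developed in \cite{Hlinka}, and the propagation of gossip errors is analyzed in \cite{Gupta}. Schemes with a single exchange per measurement include the stochastic approximation approach of \cite{Ghasemi}, logarithmic opinion pooling for slowly varying likelihoods \cite{BC}, and the diffusion filter of \cite{Kayaalp} for geometrically ergodic chains.

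Our subject is the main theorem of Kalogerias and Petropulu \cite[Theorem 6]{KP}. It concerns a finite Hidden Markov Model (HMM) with Gaussian observations and an \textit{arbitrary} transition matrix, with consensus carried out by the ADMM scheme of \cite{Erseghe}. This paper makes two contributions:

1) We prove that theorem in full (Theorem \ref{thm:main}) from two elementary deterministic lemmas and Markov's inequality. Both lemmas are proved here.

2) As a by-product, we show that the required number of consensus steps is only \textit{logarithmic} in the horizon $T$ and in the number of measurements $N$, at the same confidence level (Theorem \ref{thm:log}).

The only earlier proof known to us is that of \cite{KP}. It first controls the \textit{difference} of the unnormalized filters, using a telescoping inequality for matrix products, a concentration bound for the observations, and a high probability lower bound on the consensus iterates. It then divides by the normalizing constant of the filter, for which an exponentially small lower bound is taken from earlier work. We control the \textit{ratio} of the unnormalized filters instead. Ratio bounds survive normalization, so the telescoping inequality and both lower bounds become unnecessary. The resulting estimate is also strong enough for a first moment to replace concentration.

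Neither of our lemmas is new in substance. Lemma \ref{lem:admm} is the consensus bound of Erseghe et al.\ \cite{Erseghe}, with the tuning of \cite[Theorems 1--3]{KP}. We use the same characteristic equation as \cite{KP}, but solve it only at the tuned parameter. Lemma \ref{lem:filter} is an elementary form of the Hilbert metric argument, which goes back to Birkhoff \cite{Birkhoff}. That argument was brought to filtering by Atar and Zeitouni \cite{AZ} and applied to model errors by Le Gland and Oudjane \cite{LO}; see \cite{CF} for a sharp comparison of the Hilbert metric with total variation. Logarithms of density ratios also underlie the consensus analysis in \cite{BC}. What we add is the observation that these two facts reduce the theorem of \cite{KP} to computing one expectation.

Section 2 fixes the model, and Section 3 describes the distributed filter and its consensus error. Section 4 contains the main theorem and its proof. The logarithmic refinement is discussed in Section 5, and Section 6 closes the paper.

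\textit{Notation}: We mostly keep the symbols of \cite{KP}. In particular, $\epsilon$ is the ADMM parameter and $\varepsilon$ is the target accuracy. Between vectors or matrices, $\le$ is meant entrywise, while $\preceq$ is the semidefinite order. The all-ones vector is $\mathbf{1}$, logarithms are natural, and $r^{+}\triangleq\max\{r,0\}$.

\section{System Model \& Preliminaries}

This section recalls the setting of \cite{KP} and the centralized filter that serves as the benchmark.

\subsection{System Model: Gaussian-Finite HMMs}

Let $X_t$ be a Markov chain on a finite set $\mathcal{X}$, with column stochastic transition matrix $\bP$ and initial law $\pi_{-1}$. There are $S\ge2$ sensors. At each time $t=0,1,\ldots$, sensor $k$ observes $\by_t^k\in\mathbb{R}^{N_k}$, and the stacked vector $\by_t$, of dimension $N\triangleq\sum_kN_k\ge S$, follows the emission law
\[
\by_t\mid X_t\sim\mathcal{N}\big(\bmu_t(X_t),\bSig_t(X_t)\big).
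\]
The covariance is block diagonal across sensors. We write $\bmu_t^k(x)$ and $\bSig_t^k(x)$ for the blocks that belong to sensor $k$.

\medskip
\noindent\textbf{Assumption: (Boundedness)} There are finite constants $\mu_{sup}$ and $\lambda_{sup}$ such that, for all $t$ and $x$,
\[
\|\bmu_t(x)\|_2\le\mu_{sup}\quad\text{and}\quad\bI\preceq\bSig_t(x)\preceq\lambda_{sup}\bI.
\]
This is slightly weaker than the assumption in \cite{KP}, where the lower bound is $e\bI$.
\medskip

The network enters through a symmetric stochastic matrix $\bS\in\mathbb{R}^{S\times S}$, whose off-diagonal entries vanish for sensors that are not neighbors. As in \cite{KP}, its second largest eigenvalue, counted with multiplicity, satisfies $\lambda_2<1$. The graph in \cite{KP} is a connected random geometric graph, but we use nothing about it beyond these properties of $\bS$.

\subsection{The Centralized Filter}

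With $\overline{\by}_t(x)\triangleq\by_t-\bmu_t(x)$, define
\begin{equation}
\theta_t(x)\triangleq\overline{\by}_t(x)^{\top}\bSig_t(x)^{-1}\overline{\by}_t(x)+\log\det\bSig_t(x).\label{eq:theta}
\end{equation}
The likelihood of state $x$ is proportional to $e^{-\theta_t(x)/2}$. By Bayes' rule, the posterior $\pi_t$ of $X_t$ given $\by_0,\ldots,\by_t$ is therefore
\begin{equation}
\pi_t=\frac{\bE_t}{\|\bE_t\|_1},\qquad\bE_t=\bLam_t\bP\bE_{t-1},\qquad\bLam_t\triangleq\operatorname{diag}\big(e^{-\theta_t(x)/2}\big)_{x\in\mathcal{X}},\label{eq:filter}
\end{equation}
where $\bE_{-1}\triangleq\pi_{-1}$. Every $\bE_t$ is nonnegative and nonzero, since $\bP$ is column stochastic and $\bLam_t$ has a positive diagonal.

\section{Distributed Filtering via the ADMM}

Sensor $k$ can evaluate the quantity
\[
\theta_t^k(x)\triangleq S\Big[\overline{\by}_t^k(x)^{\top}\bSig_t^k(x)^{-1}\overline{\by}_t^k(x)+\log\det\bSig_t^k(x)\Big],\qquad\overline{\by}_t^k(x)\triangleq\by_t^k-\bmu_t^k(x).
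\]
These $S$ numbers are nonnegative, and their average is $\theta_t(x)$. The vector $\bth_t(x)$ that collects them thus satisfies
\begin{equation}
\|\bth_t(x)\|_2\le\|\bth_t(x)\|_1=S\theta_t(x).\label{eq:norm}
\end{equation}
Given $\epsilon>0$, put $a\triangleq\epsilon/(1+\epsilon)$. For each $t$ and $x$, the sensors start from $\bvt(0)=\bl(0)=\mathbf{0}$ and iterate
\begin{align}
\bvt(n)&=(1-a)\bth_t(x)+\bl(n-1)+a\bS\bvt(n-1),\label{eq:admm1}\\
\bl(n)&=\bl(n-1)+\tfrac{a}{2}(\bS-\bI)\bvt(n-1),\qquad n\ge1.\label{eq:admm2}
\end{align}
This is the scheme \cite[(9)--(12)]{KP} in vector form. Let $\vartheta_t^x(n,k)$ be the $k$-th entry of $\bvt(n)$. With the same $n$ at all times, sensor $k$ runs \eqref{eq:filter} from $\pi_{-1}$, using $\vartheta_t^x(n,k)$ in place of $\theta_t(x)$. Call its output $\widetilde{\pi}_t^k(n)$. The quantity to be bounded is
\[
\mathcal{E}_T(n)\triangleq\max_{1\le k\le S}\,\max_{0\le t\le T}\big\|\pi_t-\widetilde{\pi}_t^k(n)\big\|_1.
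\]

In terms of $\sigma\triangleq\max\{\lambda_2,0\}\in[0,1)$, the parameters are
\begin{equation}
\epsilon\triangleq\frac{1}{\sqrt{1-\sigma^2}},\qquad\rho\triangleq\frac{1+a\sigma}{2}<1,\qquad\gamma\triangleq\frac{1-a}{\rho},\qquad\tau\triangleq\frac{1}{\log(1/\rho)}.\label{eq:param}
\end{equation}
Substituting $a=1/(1+\sqrt{1-\sigma^2})$ shows that $\epsilon$, $\rho$ and $\gamma$ are exactly the values in \cite[(20), (21), (25)]{KP}.

\begin{lem}\label{lem:admm}
\textbf{\textup{(Consensus Error \cite{Erseghe,KP})}} For all $t$, $x$, $k$ and every integer $n\ge\epsilon$,
\[
\big|\vartheta_t^x(n,k)-\theta_t(x)\big|\le\gamma n\rho^n\,S\theta_t(x).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:admm}]
The recursion is solved explicitly in Appendix A.
\end{proof}

\section{Uniform Stability of the Distributed Filter}

The next lemma transfers errors in the log-likelihoods directly to the posterior. It holds for every observation sequence and every transition matrix.

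\begin{lem}\label{lem:filter}
\textbf{\textup{(Log-Likelihood Errors Add Up)}} Let $\widetilde{\bLam}_t$, $\widetilde{\bE}_t$ and $\widetilde{\pi}_t$ be defined by \eqref{eq:filter}, from the same initial law, with arbitrary real numbers $\widetilde{\theta}_t(x)$ in place of $\theta_t(x)$. Then
\[
\|\pi_t-\widetilde{\pi}_t\|_1\le2\sum_{s=0}^{t}\Delta_s,\qquad\text{where}\quad\Delta_s\triangleq\max_{x\in\mathcal{X}}\big|\widetilde{\theta}_s(x)-\theta_s(x)\big|.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
Put $D\triangleq\sum_{s=0}^t\Delta_s$. For each $s$ we have $e^{-\Delta_s/2}\bLam_s\le\widetilde{\bLam}_s\le e^{\Delta_s/2}\bLam_s$. All matrices and vectors in \eqref{eq:filter} are nonnegative, so these inequalities may be multiplied along the recursion, which gives
\[
e^{-D/2}\bE_t\le\widetilde{\bE}_t\le e^{D/2}\bE_t.
\]
Applying the lower bound to $\widetilde{\bE}_t$ and the upper bound to its norm, we get $\widetilde{\pi}_t\ge e^{-D}\pi_t\ge(1-D)\pi_t$. Since $\pi_t$ and $\widetilde{\pi}_t$ both have total mass one,
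\[
\|\pi_t-\widetilde{\pi}_t\|_1=2\sum_{x\in\mathcal{X}}\big(\pi_t(x)-\widetilde{\pi}_t(x)\big)^{+}\le2D.\qedhere
\]
\end{proof}

We can now prove \cite[Theorem 6]{KP}. That theorem assumes $n\ge\lfloor2\epsilon_{max}+2\rfloor$ for some $\epsilon_{max}\ge\epsilon$, which implies our condition $n\ge\epsilon$. Its unspecified constant $c$ may be taken as
\[
c\triangleq5+\log K,\qquad\text{where}\quad K\triangleq6\lambda_{sup}+8\mu_{sup}^2\ge6.
\]

\begin{thm}\label{thm:main}
\textbf{\textup{(Uniform $\varepsilon$-Stability \cite{KP})}} Let $T\ge1$ be an integer, and let $\varepsilon\in(0,1]$, $m\ge0$, $C\ge1$ and $S\ge2$. If the number of consensus steps satisfies $n\ge\epsilon$ and
\begin{equation}
n-\tau\log(\gamma n)\ge c\tau CNT\log\left(\frac{CST}{\varepsilon}\right)+\tau m,\label{eq:cond}
\end{equation}
then $\mathcal{E}_T(n)\le\varepsilon e^{-m}$ with probability at least $1-(T+1)^{1-CN}e^{-CN}$.
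\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:admm} and \ref{lem:filter} give the pathwise bound
\begin{equation}
\mathcal{E}_T(n)\le\gamma n\rho^n\,SW,\qquad W\triangleq2\sum_{t=0}^{T}\max_{x\in\mathcal{X}}\theta_t(x).\label{eq:path}
\end{equation}
By \eqref{eq:theta} and the boundedness assumption,
\[
0\le\max_{x}\theta_t(x)\le2\|\by_t\|_2^2+2\mu_{sup}^2+N\lambda_{sup}\qquad\text{and}\qquad\mathbb{E}\|\by_t\|_2^2\le N\lambda_{sup}+\mu_{sup}^2,
\]
so that $\mathbb{E}W\le KN(T+1)$. Put $u\triangleq CN(1+\log(T+1))$. By Markov's inequality, $W\le KNe^{u}$ outside an event of probability at most
\[
(T+1)e^{-u}=(T+1)^{1-CN}e^{-CN}.
\]

It remains to compare constants. Let $A\triangleq CN\log(CST/\varepsilon)$. Since $N\ge S\ge2$, we have $A\ge CN/2\ge1$. Hence $\log N\le N/2\le A$ and, because $T+1\le ST$, also $u\le3A$. Together with $\log(S/\varepsilon)\le A$ and $\log K\le A\log K$, this yields $SKNe^{u}\le\varepsilon e^{cA}$. Condition \eqref{eq:cond} says precisely that $\gamma n\rho^n\le e^{-cTA-m}$. On the event $\{W\le KNe^u\}$, \eqref{eq:path} therefore gives
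\[
\mathcal{E}_T(n)\le e^{-cTA-m}\,\varepsilon e^{cA}\le\varepsilon e^{-m}.\qedhere
\]
\end{proof}

\begin{rem}
The event $\{W\le KNe^u\}$ is determined by the observations. A single event thus serves for all $\varepsilon$, $m$, $n$ and $\bS$ at once, which also covers a randomly drawn network. The constant $c$ depends on $\lambda_{sup}$ and $\mu_{sup}$ alone.\hfill$\blacksquare$
\end{rem}

\section{Discussion \& A Logarithmic Bound}

The proof above uses the law of the observations only through $\mathbb{E}\|\by_t\|_2^2$. Even so, its last line shows that the factor $T$ in front of the logarithm in \eqref{eq:cond} may be deleted. The factor $CN$ is the price of using only a first moment, and a Gaussian tail bound for $W$ removes it as well. The following refinement is not needed for Theorem \ref{thm:main}.

\begin{thm}\label{thm:log}
\textbf{\textup{(Logarithmically Many Steps Suffice)}} Theorem \ref{thm:main} remains true if \eqref{eq:cond} is replaced by
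\begin{equation}
n-\tau\log(\gamma n)\ge\tau\log\left(\frac{6KCSN(T+1)\big(1+\log(T+1)\big)}{\varepsilon}\right)+\tau m.\label{eq:cond2}
\end{equation}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:log}]
The tail estimate is carried out in Appendix B.
\end{proof}

For fixed $K$, the right side of \eqref{eq:cond2} is $\mathcal{O}\big(\tau\log(CNT/\varepsilon)\big)+\tau m$. The loglinear growth in \eqref{eq:cond}, which arises in \cite{KP} from the lower bound on $\|\bE_t\|_1$, is therefore not a requirement of the algorithm. Both conditions are sufficient ones, and we make no claim of necessity.

\section{Conclusion}

The stability theorem of Kalogerias and Petropulu follows from the pathwise inequality \eqref{eq:path} and Markov's inequality. That pathwise inequality needs only the solution of a scalar recurrence and the positivity of the filter. Combined with a Gaussian tail bound, it also shows that logarithmically many consensus steps per measurement suffice, whatever the transition matrix of the hidden chain.

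\section*{Appendix A: Proof of Lemma \ref{lem:admm}}

Fix $t$ and $x$, and write $\bth\triangleq\bth_t(x)$. Subtracting consecutive instances of \eqref{eq:admm1} and using \eqref{eq:admm2} eliminates $\bl$:
\[
\bvt(n+1)=(\bI+a\bS)\bvt(n)-\tfrac{a}{2}(\bI+\bS)\bvt(n-1),\qquad\bvt(0)=\mathbf{0},\quad\bvt(1)=(1-a)\bth.
\]
On the eigenspace of $\bS$ with eigenvalue $\lambda$, this is a scalar recurrence with characteristic polynomial $z^2-(1+a\lambda)z+\frac{a}{2}(1+\lambda)$. Its discriminant is $1-2a+a^2\lambda^2=a^2(\lambda^2-\sigma^2)$, because $(1-a)^2=a^2(1-\sigma^2)$ by \eqref{eq:param}. Whether or not the two roots coincide, the map $\bth\mapsto\bvt(n)$ acts on this eigenspace as multiplication by
\[
p_n(\lambda)=(1-a)\sum_{i=0}^{n-1}z_{+}^{\,i}z_{-}^{\,n-1-i},\qquad z_{\pm}=\frac{1+aw_{\pm}}{2},\qquad w_{\pm}\triangleq\lambda\pm\sqrt{\lambda^2-\sigma^2}.
\]

\textit{On the orthogonal complement of $\mathbf{1}$}, every eigenvalue lies in $[-1,\sigma]$. If $|\lambda|\le\sigma$, then $|w_\pm|=\sigma$, so $|z_\pm|\le\rho$. If $\lambda<-\sigma$, then $w_\pm\in[-2,0]$, so $|z_\pm|\le1/2\le\rho$. In both cases,
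\[
|p_n(\lambda)|\le(1-a)n\rho^{n-1}=\gamma n\rho^n.
\]

\textit{On the span of $\mathbf{1}$}, we have $\lambda=1$, $z_+=1$ and $z_-=a$, so $p_n(1)=1-a^n$. Here $w_-=1-\sqrt{1-\sigma^2}\le\sigma$, which shows that $a\le\rho$. As $n\ge\epsilon$,
\[
|p_n(1)-1|=a^n=\epsilon(1-a)a^{n-1}\le\gamma n\rho^n.
\]

The orthogonal projection of $\bth$ onto the span of $\mathbf{1}$ is $\theta_t(x)\mathbf{1}$, and the eigenspaces of $\bS$ are orthogonal. Hence $\|\bvt(n)-\theta_t(x)\mathbf{1}\|_2\le\gamma n\rho^n\|\bth\|_2$, and \eqref{eq:norm} finishes the proof.\hfill$\blacksquare$

\begin{rem}
The tuning in \eqref{eq:param} served only to bound the characteristic roots by $\rho$. For any other $\epsilon>0$, let $\rho<1$ bound the moduli of all these roots except the root $1$ at $\lambda=1$, and define $\gamma$ and $\tau$ from $\rho$ as before. Lemma \ref{lem:admm} and both theorems then hold by the same argument.\hfill$\blacksquare$
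\end{rem}

\section*{Appendix B: Proof of Theorem \ref{thm:log}}

Keep $u=CN(1+\log(T+1))\ge N$. The variable $\xi_t\triangleq\overline{\by}_t(X_t)^{\top}\bSig_t(X_t)^{-1}\overline{\by}_t(X_t)$ is chi-squared with $N$ degrees of freedom, so $\mathbb{E}e^{\xi_t/4}=2^{N/2}\le e^{u/2}$. By Markov's inequality, $\xi_t>6u$ has probability at most $e^{-u}$. Hence, with probability at least $1-(T+1)e^{-u}$, we have $\xi_t\le6u$ for all $0\le t\le T$. On this event, for all such $t$ and all $x$,
\[
\theta_t(x)\le2\|\overline{\by}_t(X_t)\|_2^2+8\mu_{sup}^2+N\lambda_{sup}\le\big(13\lambda_{sup}+8\mu_{sup}^2\big)u\le3Ku.
\]
Thus $W\le6K(T+1)u$, and \eqref{eq:path} gives $\mathcal{E}_T(n)\le6KS(T+1)u\,\gamma n\rho^n$. By \eqref{eq:cond2}, this is at most $\varepsilon e^{-m}$.\hfill$\blacksquare$

\end{document}
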